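# Crowded Pseudo-Independent Models: Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity and modulus addition are the standard examples of pseudo-independent (PI) models. Any Latin square gives an equally strong PI model on three variables, so these examples may look arbitrary. We show that they become unavoidable when many strong PI submodels share one domain.

We consider $n$ pairwise independent variables over a fixed alphabet, and count the triples that obey a given Latin square up to a small constant error. The largest possible count has order $n^2$ exactly when the square is, after relabeling, the table of an elementary abelian group. For other abelian groups it is smaller by a power of $n$, but is at least $n^{1.72}$ for large $n$. For every remaining square it is at most $n^{3/2+o(1)}$, and every non-abelian group attains this exponent.

For non-abelian groups and uniform variables, the bound holds even if each triple obeys the group law only 87% of the time. In the same setting, noise-free product relations on $r$ variables have exponent exactly $r/2$.

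**Keywords:** belief networks, pseudo-independence, pairwise independence, Latin squares.

## 1 Introduction

In a *pseudo-independent* (PI) model, some variables depend on each other as a group although smaller subsets of them appear independent. Xiang, Hu, Cercone and Hamilton [17] asked how several PI submodels interact within one domain. They described the interaction through shared colored links, and used this description to analyze the learning algorithm RML. They also noted that parity and modulus addition, the best known PI models [16], are sometimes regarded as artificial.

That analysis takes the submodels as given. Submodels that share variables must, however, fit into one joint distribution. This leads to a quantitative question: *how many times can a given PI submodel occur among $n$ variables, and which submodels can occur most often?*

We study the question in pairwise independent domains, where single-link search finds nothing. Each variable takes values in a fixed set of size $q$. The strongest PI submodels on three variables then correspond to Latin squares of order $q$. Table 1 gives our answer for these submodels. It allows an error $\varepsilon$ that is small in terms of $q$ but does not shrink with $n$.

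**Table 1.** Largest number of $\varepsilon$-copies among $n$ pairwise independent variables, up to constant factors. Here $p$ is the least prime factor of $q$, and $c>0$ is an absolute constant.

| Latin square, up to relabeling | At least | At most |
|---|---|---|
| elementary abelian group $\mathbb Z_p^k$ | $n^2$ | $n^2$ |
| any other abelian group | $n^{\max(1.72,\;2-1/\log_2p)}$ | $n^{2-c/\log p}$ |
| non-abelian group | $n^{3/2}$ | $n^{3/2+o(1)}$ |
| not a group | $n$ | $n^{3/2+o(1)}$ |

The closest earlier results come from other areas. Elekes and Szabó [6] showed that an algebraic relation with nearly $n^2$ solutions on sets in general position comes from a group, and that group must be commutative [3]. Our result has the same form, with pairwise independence in place of general position. Their theorems concern algebraic varieties and do not apply here.

For random variables, Matúš [12] derived groups from fixed configurations of noise-free triples. Gowers and Long [8] derived approximate group structure from partial associativity. Abelian groups also govern three-way correlations on product spaces, in work of Bhangale, Khot and Minzer surveyed in [13]. We know of no earlier bound below order $n^2$ for the counts in Table 1. Our main step is Theorem 7, a spectral inequality that leads to the sharp exponent $3/2$.

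Section 2 gives the definitions, and Section 3 studies overlapping submodels. Sections 4 and 5 prove the upper bounds. Section 6 gives the constructions and completes the classification.

## 2 Overview of PI triples

All variables are defined on a finite probability space and take values in a set $Q$ of size $q\ge2$. Logarithms are natural unless a base is shown. For $n\geq 3$, we write $\Lambda(n)$ for a factor of the form
$$\exp\big(C\sqrt{\log n\,\log\log n}\big)=n^{o(1)}.$$
The constant $C$ depends only on the fixed parameters of a statement, and may change between occurrences.

**Definition 1 (PI triple)** *A set $N$ of $n$ variables is a* pairwise independent domain *if every two of them are marginally independent. Three distinct variables of $N$ form a* PI triple *if they are not mutually independent.*

A PI triple is a full PI model in the sense of [17]. Unlike the definition of an embedded submodel there, ours does not require $N$ as a whole to be generally dependent.

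In such a domain, adding one or two links to the empty graph does not lower the entropy. Adding the triangle on $X,Y,Z$ lowers it by
$$dh=H(X)+H(Y)+H(Z)-H(X,Y,Z)=I(X,Y;Z)\le\log q .$$
This is the score that RML gives the triangle in its first triple-link search.

Since $dh$ is symmetric, it equals $\log q$ exactly when each variable is uniform and is determined by the other two. In that case $Z=X\circ Y$ for a *Latin square* $\circ$. This is an operation on $Q$ for which any two terms of $u\circ v=w$ determine the third. Two Latin squares are *isotopic* if they differ by separate relabelings of the three terms.

**Definition 2 (Copy)** *Let $P_\circ$ be the uniform distribution on the $q^2$ triples $(u,v,u\circ v)$. An ordered triple of distinct variables is an* $\varepsilon$-copy *of $\circ$ if its joint distribution is within total variation distance $\varepsilon$ of $P_\circ$. We denote by $T(n,\circ,\varepsilon)$ the largest number of $\varepsilon$-copies in a pairwise independent domain of $n$ variables.*

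We call $P(X\circ Y=Z)$ the *hit rate* of a triple. A variable is *$\beta$-flat* if each of its values has probability at most $\beta$. An $\varepsilon$-copy has hit rate at least $1-\varepsilon$, and its variables are $(1/q+\varepsilon)$-flat.

Lemma 3 is a standard form of Bessel's inequality. For variables $Z$ and $V$, put
$$\chi^2(Z;V)=\sum_{z,v}\frac{(P(z,v)-P(z)P(v))^2}{P(z)P(v)},$$
where values of probability zero are omitted.

**Lemma 3** *Let $N$ be pairwise independent, and let $V$ be any random variable with at most $t$ values. Then $\sum_{Z\in N}\chi^2(Z;V)\le t$.*

*Proof.* The spaces of mean-zero functions of the different $Z\in N$ are mutually orthogonal. For each value $v$, project the unit vector $1[V=v]/\sqrt{P(v)}$ onto these spaces. The squared lengths of the projections sum to at most 1. For fixed $Z$, their sum over $v$ is $\chi^2(Z;V)$. ∎

Mutual information is at most $\chi^2$. Taking $V=(X,Y)$ therefore gives the following ceiling.

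**Proposition 4** *In a pairwise independent domain, at most $q^2n^2/(6\delta)$ unordered triples have $dh\ge\delta>0$.*

Call a family of ordered triples *simple* if it lies in $N_1\times N_2\times N_3$ for disjoint sets $N_i\subseteq N$, and any two of its triples share at most one variable. Lemma 5 says that it suffices to count simple families.

**Lemma 5** *In a pairwise independent domain, let $\mathcal H$ be a family of triples of distinct $\beta$-flat variables, each with hit rate at least $\theta>\beta$. Then $\mathcal H$ has a simple subfamily of size at least $c|\mathcal H|$, where $c>0$ depends only on $q$ and $\theta-\beta$.*

*Proof.* Fix $X,Y$ and put $V=X\circ Y$. Suppose $(X,Y,Z)\in\mathcal H$. The event $V=Z$ has probability at least $\theta$, but has probability at most $\beta$ under the product of the two marginals. Hence $\chi^2(Z;V)\ge(\theta-\beta)^2$. By Lemma 3, there are at most $q/(\theta-\beta)^2$ such $Z$. Solving $X\circ Y=Z$ for $X$ or for $Y$ gives the same bound in the other positions.

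A random partition of $N$ into three parts keeps $1/27$ of the triples on average. Each kept triple shares two variables with at most $3q/(\theta-\beta)^2$ others, so a greedy selection finishes the proof. ∎

## 3 How do many PI triples interact?

Two triples $(X_i,Y_i,Z)$ and $(X_j,Y_j,Z)$ impose the relation $X_i\circ Y_i=X_j\circ Y_j$. We record it as a link between the *crossed* pairs $(X_i,Y_j)$ and $(X_j,Y_i)$. This device is familiar from the refutation of random formulas [7]. The resulting graph has at most $n^2$ nodes, and its average degree becomes large once there are many more than $n^{3/2}$ triples. We show that pairwise independence limits what the links of such a graph can express.

For a graph without isolated nodes, let $\pi$ be the distribution on nodes proportional to degree. The *walk operator* $W$ replaces a function by its average over neighbors. It is a self-adjoint contraction on $L^2(\pi)$. Norms and inner products of functions on nodes refer to this space.

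Lemma 6 finds a subgraph with few large eigenvalues. It uses Tomon's $\alpha$-maximal subgraphs [15]. The idea of bounding the number of large eigenvalues through the expansion of small sets is due to Arora, Barak and Steurer [2], and a related decomposition appears in [10].

**Lemma 6** *Let a graph have at most $M$ nodes and $DM>0$ links, where $M\ge3$. Let $0<\alpha\le1$ and $0<\kappa<1$. Then it has a subgraph of minimum degree at least $DM^{-\alpha}$ whose walk operator has at most*
$$R=e\cdot64^{1/\alpha}\kappa^{-2k},\qquad k=\lceil(2/\alpha)\log\log(2M)\rceil,$$
*eigenvalues of absolute value at least $\kappa$.*

*Proof.* Let $\ell(S)$ be the number of links within a node set $S$. Choose a nonempty set $V$ that maximizes $\ell(V)/|V|^{1+\alpha}$, and take the subgraph induced on $V$. Comparing $V$ with $V\setminus\{x\}$ shows that each node $x$ has degree at least $\ell(V)/|V|\ge DM^{-\alpha}$. Hence $\pi(x)\ge1/(2|V|)$. For a uniformly random oriented link $(x,y)$ and any $S\subseteq V$,
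$$\Pr[x,y\in S]=\frac{\ell(S)}{\ell(V)}\le\Big(\frac{|S|}{|V|}\Big)^{1+\alpha}\le4\pi(S)^{1+\alpha}.$$

Let $h\ge0$ have mean 1, and put $S_t=\{h>t\}$, so that $\pi(S_t)\le1/t$. Then
$$\mathbb E\min(h(x),h(y))^2=\int_0^\infty2t\Pr[x,y\in S_t]\,dt\le8\int_0^\infty t^{1-\alpha}\pi(S_t)\,dt\le8\,\mathbb E_\pi h^{2-\alpha}.$$
By Hölder's inequality, the last term is at most $8\|h\|^{2-2\alpha}$. Also $\mathbb E\max(h(x),h(y))^2\le2\|h\|^2$. The Cauchy–Schwarz inequality gives $\langle h,Wh\rangle\le4\|h\|^{2-\alpha}$.

Given $f\ge0$ of mean 1, apply this to $h=(f+Wf)/2$. We have $\|h\|\le\|f\|$ and $\langle h,Wh\rangle\ge\|Wf\|^2/2$. Therefore
$$\|Wf\|^2\le8\,(\|f\|^2)^{1-\alpha/2}.$$
Start from $f_x=1_x/\pi(x)$, which satisfies $\|f_x\|^2\le2M$, and iterate $k$ times. Since $(1-\alpha/2)^k\le1/\log(2M)$, we obtain $\|W^kf_x\|^2\le e\cdot64^{1/\alpha}$. Thus
$$\operatorname{tr}W^{2k}=\sum_x\pi(x)\|W^kf_x\|^2\le e\cdot64^{1/\alpha},$$
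which bounds the number of large eigenvalues as claimed. ∎

A *test matrix* is a real symmetric matrix $\Phi$, with rows and columns indexed by $Q\times Q$, whose operator norm is at most 1. Its entries lie in $[-1,1]$. Theorem 7 says that few links can score above the flatness level on any test.

**Theorem 7** *Let $\Phi$ be a test matrix, let $\gamma>0$, and let $A$ be a set of pairwise independent $\beta$-flat variables. Let $\Gamma$ be a graph with at most $M$ nodes, where $M\ge3$. Suppose that each node $x$ carries a variable $X_x\in A$ and an arbitrary variable $Y_x$, such that*

1. *distinct neighbors of any node carry distinct members of $A$;*
2. *every link $\{x,y\}$ satisfies $\mathbb E\,\Phi\big((X_x,Y_x),(X_y,Y_y)\big)\ge\beta+\gamma$.*

*Then $\Gamma$ has at most $M\Lambda(M)$ links, where the constant in $\Lambda$ depends only on $\gamma$.*

*Proof.* Suppose there are $DM>0$ links, so that $\gamma\le1$. Pass to the subgraph given by Lemma 6 with $\kappa=\gamma/2$ and $\alpha=\sqrt{\log\log M/\log M}$. Let $d$ be its minimum degree. Let $\Pi$ project onto the eigenvectors of $W$ whose eigenvalues have absolute value at least $\kappa$. Then $\operatorname{tr}\Pi\le R$.

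*Step 1.* For $X\in A$, let $J_X$ be multiplication by the indicator of the nodes $x$ whose variable $X_x$ is $X$. These projections sum to the identity. By condition 1, every function $g$ satisfies $(WJ_Xg)^2\le W(g^2)/d$ at each node. Hence $\|WJ_X\|^2\le1/d$. Since $\|\Pi g\|\le\|Wg\|/\kappa$ for all $g$,
$$\|\Pi J_X\Pi\|=\|\Pi J_X\|^2\le\frac1{\kappa^2d}.\tag{1}$$

*Step 2.* For $u\in Q$, define the random projection $E_u=\sum_{X\in A}1[X=u]\,J_X$. By flatness, $\|\mathbb EE_u\|\le\beta$. Put
$$\Delta^2=\sum_u\|\Pi(E_u-\mathbb EE_u)\Pi\|_F^2,$$
where $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Then $\|\Pi E_u\Pi\|\le\beta+\Delta$ for every $u$.

Pairwise independence removes all cross terms from $\mathbb E\Delta^2$. Using $\sum_u\operatorname{Var}1[X=u]\le1$ and (1), we get
$$\mathbb E\Delta^2\le\sum_X\|\Pi J_X\Pi\|_F^2\le\frac1{\kappa^2d}\sum_X\operatorname{tr}(\Pi J_X\Pi)\le\frac R{\kappa^2d}.\tag{2}$$

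*Step 3.* Fix an outcome of all the variables. For $\sigma=(u,v)$, let $f_\sigma$ indicate the nodes whose pair takes the value $\sigma$. Then $\sum_\sigma\|f_\sigma\|^2=1$. Since $f_\sigma=E_uf_\sigma$,
$$\|\Pi f_\sigma\|^2\le\|\Pi E_u\Pi\|\,\|f_\sigma\|^2\le(\beta+\Delta)\|f_\sigma\|^2.$$
The operator $W$ commutes with $\Pi$, and has norm at most $\kappa$ on the kernel of $\Pi$. As $\|\Phi\|\le1$, the average value of $\Phi$ over the links is
$$\sum_{\sigma,\tau}\Phi(\sigma,\tau)\langle f_\sigma,Wf_\tau\rangle\le\sum_\sigma\|\Pi f_\sigma\|^2+\kappa\le\beta+\Delta+\kappa .$$

Taking expectations and using condition 2 gives $\mathbb E\Delta\ge\kappa$. By (2), $d\le R/\kappa^4$. Hence $D\le M^\alpha R/\kappa^4$, which is at most $\Lambda(M)$ by the choice of $\alpha$. ∎

We now translate Theorem 7 into a statement about triples.

**Definition 8 (Exchange score)** *Let $(X_i,Y_i,Z)$, $1\le i\le n_Z$, be the triples of a simple family that end in $Z$. Let $m_Z(u,v)$ be the random fraction of indices $i$ with $(X_i,Y_i)=(u,v)$. For a test matrix $\Phi$, the* exchange score *of a distribution $m$ on $Q\times Q$ is*
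$$\Psi(m)=\sum_{u,v,u',v'}\Phi\big((u,v),(u',v')\big)\,m(u,v')\,m(u',v).$$

**Lemma 9** *Fix $\gamma>0$ and $d_0\ge1$. Let $\mathcal H$ be a simple family of triples of $\beta$-flat variables in a pairwise independent domain. If $\mathbb E\Psi(m_Z)\ge\beta+3\gamma$ whenever $n_Z\ge d_0$, then $|\mathcal H|\le n^{3/2}\Lambda(n)$.*

*Proof.* Let $d_1=\max(d_0,1/\gamma)$, and consider $Z$ with $n_Z\ge d_1$. The number $\mathbb E\Psi(m_Z)$ is the average over all $i,j$ of
$$\phi_{ij}=\mathbb E\,\Phi\big((X_i,Y_j),(X_j,Y_i)\big)=\phi_{ji}\le1.$$
So at least $2\gamma n_Z^2$ ordered pairs have $\phi_{ij}\ge\beta+\gamma$, and at least $\gamma n_Z^2$ of them have $i\ne j$. For each of these, link $(X_i,Y_j)$ to $(X_j,Y_i)$ in a graph on $N_1\times N_2$.

As $\mathcal H$ is simple, a link determines its two triples. A neighbor $(X',Y')$ of $(X,Y)$ is also determined by $X'$, because $(X',Y)$ determines $Z$ and then $(X,Z)$ determines $Y'$. Theorem 7 gives
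$$\frac\gamma2\sum_{Z:\,n_Z\ge d_1}n_Z^2\le n^2\Lambda(n).$$
By Cauchy–Schwarz, $|\mathcal H|=\sum_Zn_Z\le d_1n+n^{3/2}\Lambda(n)$. ∎

## 4 Submodels that are not additions

To apply Lemma 9, we need a test matrix that detects the failure of addition. Given a Latin square, write $(u,v)\sim(u',v')$ if $u\circ v'=u'\circ v$. This relation is reflexive and symmetric, and each pair is related to exactly $q$ pairs. Let $K$ be the matrix with entry $1/q$ at related pairs and 0 elsewhere.

Transitivity of $\sim$ is the classical Thomsen condition, which characterizes abelian groups up to isotopy [1]. Lemma 10 puts it in spectral form.

**Lemma 10** *If $\circ$ is not isotopic to an abelian group, then the eigenvalues $\lambda_i$ of $K$ satisfy $\sum_i|\lambda_i|>q$.*

*Proof.* The matrix $K$ is symmetric and stochastic, and $\operatorname{tr}K=\operatorname{tr}K^2=q$. Suppose $\sum|\lambda_i|\le q$. Then every $\lambda_i$ lies in $[0,1]$ and $\sum\lambda_i(1-\lambda_i)=0$. Thus $K^2=K$, so $\sim$ is transitive.

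An isotopy only permutes the indices of $K$, so we may assume that $\circ$ has a two-sided identity $1$. Since $(1,1)\sim(u,u)$ for all $u$, transitivity gives $u\circ v=v\circ u$. Since $(x,1)\sim(x\circ y,y)$ for all $y$, it gives $(x\circ y)\circ z=(x\circ z)\circ y$. Together these yield $(y\circ x)\circ z=y\circ(x\circ z)$. Hence $\circ$ is an abelian group, a contradiction. ∎

**Theorem 11** *If $\circ$ is not isotopic to an abelian group, then there is $\varepsilon>0$ such that $T(n,\circ,\varepsilon)\le n^{3/2}\Lambda(n)$.*

*Proof.* Obtain a test matrix $\Phi$ from $K$ by replacing each eigenvalue by its sign. For $w\in Q$, put $\mu_w(u,v)=1[u\circ v=w]/q$. By Lemma 10, there is $\eta\in(0,1)$ with
$$\frac1q\sum_w\Psi(\mu_w)=\frac{\operatorname{tr}(\Phi K)}{q^2}=\frac1q+\eta .$$
Set $\varepsilon=\eta/44$ and $\beta=1/q+\varepsilon$. By Lemma 5, it suffices to bound a simple family of $\varepsilon$-copies.

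Fix $Z$, and let $w$ be its random value. Define $Y_i'$ by $X_i\circ Y_i'=w$, and let $m'$ be the empirical distribution of the pairs $(X_i,Y_i')$. Since $P(Y_i\ne Y_i')\le\varepsilon$, we have $\mathbb E\|m_Z-m'\|_1\le2\varepsilon$.

The distance $\|m'-\mu_w\|_1$ equals the $\ell_1$ distance between the empirical distribution of the $X_i$ and the uniform distribution. By pairwise independence, the variances of the $q$ empirical frequencies sum to at most $1/n_Z$. Hence
$$\mathbb E\|m'-\mu_w\|_1\le2\varepsilon+\sqrt{q/n_Z}.$$

On distributions, $\Psi$ is bounded by 1 in absolute value and is 2-Lipschitz in $\ell_1$. The law of $w$ is within $\varepsilon$ of uniform. Therefore
$$\mathbb E\Psi(m_Z)\ge\frac1q+\eta-10\varepsilon-2\sqrt{q/n_Z}.$$
This is at least $\beta+\eta/2$ when $n_Z\ge64q/\eta^2$, so Lemma 9 applies. ∎

For groups we can allow much more noise. Let $G$ be a group of order $q$. Let $\rho$ range over its irreducible unitary representations, with dimensions $d_\rho$. Put
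$$s=\sum_\rho d_\rho,\qquad\varphi(g)=\frac1{q^2}\sum_\rho d_\rho^2\operatorname{tr}\rho(g).$$
Recall that $\sum d_\rho^2=q$. If $G$ is non-abelian, at most $q/2$ of the representations have dimension 1. It follows that
$$s\le\frac{3q}4\qquad\text{and}\qquad\varphi(1)\ge\frac3{2q}.\tag{3}$$

**Lemma 12** *The matrix $\Phi\big((u,v),(u',v')\big)=\varphi\big(uv'(u'v)^{-1}\big)$ is a test matrix. For every distribution $m$ and every $w\in G$, its exchange score satisfies*
$$\Psi(m)\ge\frac1s\Big(\sum_{uv=w}m(u,v)\Big)^2.$$

*Proof.* The function $\varphi$ is real and is invariant under inversion and conjugation. So $\Phi$ is real and symmetric, and
$$(\Phi f)(u,v)=\sum_{g,h}\varphi(gh)\,f(ug,h^{-1}v).$$
Decompose the right and left regular representations. Then $\Phi$ is an orthogonal sum of blocks $\sum_{g,h}\varphi(gh)\,\sigma(g)\otimes\tau(h)$, with $\sigma$ and $\tau$ irreducible. We have
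$$\varphi(gh)=q^{-2}\sum_\rho d_\rho^2\sum_{i,j}\overline{\rho_{ij}(g)}\;\overline{\rho_{ji}(h)}.$$
By Schur orthogonality, $\sum_g\overline{\rho_{ij}(g)}\,\sigma(g)$ is zero unless $\sigma=\rho$, when it is $q/d_\rho$ times the matrix unit $e_{ij}$. Each block is therefore either zero or the swap $\sum_{i,j}e_{ij}\otimes e_{ji}$. Hence $\|\Phi\|\le1$.

Put $\hat m(\rho)=\sum_{u,v}m(u,v)\rho(uv)$. Then $\Psi(m)=q^{-2}\sum_\rho d_\rho^2\|\hat m(\rho)\|_F^2$. Fourier inversion and Cauchy–Schwarz give
$$q\sum_{uv=w}m(u,v)=\sum_\rho d_\rho\operatorname{tr}\big(\hat m(\rho)\rho(w)^*\big)\le\sum_\rho d_\rho^{3/2}\|\hat m(\rho)\|_F\le q\sqrt{s\,\Psi(m)}.\qquad∎$$

**Theorem 13** *Let $G$ be non-abelian, and fix $\theta>\sqrt{s/q}$. Among $n$ pairwise independent uniform $G$-valued variables, at most $n^{3/2}\Lambda(n)$ triples of distinct variables satisfy $P(XY=Z)\ge\theta$.*

*Proof.* Pass to a simple family by Lemma 5, with $\beta=1/q$. Apply Lemma 12 to $m_Z$, taking $w$ to be the value of $Z$. The sum being squared has expectation at least $\theta$. Hence $\mathbb E\Psi(m_Z)\ge\theta^2/s>1/q$, and Lemma 9 applies. ∎

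By (3), $\theta=0.87$ works for every non-abelian group. The threshold can be far smaller. If $G$ has $k$ conjugacy classes, then $s\le\sqrt{kq}$. For the symmetric groups, a hit rate of $q^{-1/4+o(1)}$ is therefore enough.

Theorem 7 makes no assumption on the variables $Y_x$. This lets us treat larger submodels in the absence of noise. The convolution bound in the next proof resembles Haagerup's inequality for free groups [9].

**Theorem 14** *Let $G$ be non-abelian, and fix $r\ge3$. Among $n$ pairwise independent uniform $G$-valued variables, at most $n^{r/2}\Lambda(n)$ ordered $r$-tuples satisfy $X_1X_2\cdots X_r=1$ with probability one.*

*Proof.* Regard $N$ as a subset of the group of all $G$-valued random variables, identified when almost surely equal. Let $B$ be a nonempty subset of this group with $|B|\le n^r$. On $N\times B$, link $(X,Y)$ to $(X',Y')$ if $X\ne X'$ and $XY'=X'Y$.

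A neighbor of $(X,Y)$ is determined by $X'$. Under the test matrix of Lemma 12, each link scores $\varphi(1)\ge3/(2q)$. By Theorem 7, the equation $XY'=X'Y$ has at most $n|B|\Lambda(n)$ solutions, including those with $X=X'$. In terms of convolution and counting measure,
$$\|1_N*1_B\|_2^2\le n|B|\Lambda(n).$$

Let $g$ be the $j$-fold convolution of $1_N$, where $1\le j<r$. Its values and the size of its support are at most $n^r$. Expand its values in binary as $g=\sum_i2^i1_{B_i}$. Since $2^i|B_i|^{1/2}\le\|g\|_2$,
$$\|1_N*g\|_2\le(1+r\log_2n)\sqrt{n\Lambda(n)}\,\|g\|_2.$$
By induction, the $r$-fold convolution has norm at most $n^{r/2}\Lambda(n)$. Its value at the identity is the number of tuples in question. ∎

## 5 Submodels that are additions

Addition modulo 4 or 6 passes the test of Lemma 10, yet it cannot occur quadratically often. We use the following standard results. For sets in an abelian group, $iA$ denotes the $i$-fold sumset and $i\cdot A=\{ia:a\in A\}$.

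**Theorem 15** *[14] The following hold for finite nonempty subsets of any abelian group.*

1. *(Balog–Szemerédi–Gowers) There is an absolute constant $C_0\ge1$ with this property. If $x+y=z$ has $|A|^2/\omega$ solutions in $A$, then some $B\subseteq A$ has $|B|\ge|A|/L$ and $|B+B|\le L|B|$, where $L=(2\omega)^{C_0}$.*
2. *(Plünnecke–Ruzsa) If $|B+B|\le L|B|$, then $|iB-jB|\le L^{i+j}|B|$.*
3. *(Ruzsa covering) If $|U+B|\le t|B|$, then $U\subseteq F+B-B$ for some $F$ with $|F|\le t$.*

Lemma 16 follows Bukh's binary-expansion argument for sums of dilates [4].

**Lemma 16** *Let $p\ge2$ be an integer and put $\eta=1/(17C_0\log_2p)$. If the map $(a,b)\mapsto a+pb$ is injective on $A\times A$, then $x+y=z$ has at most $2|A|^{2-\eta}$ solutions in $A$.*

*Proof.* Suppose there are $|A|^2/\omega>0$ solutions. Take $B$ and $L$ from Theorem 15, and put $S=B-B$. Then $|S|\le L^2|B|$ and $|3S+B|\le L^7|B|$. So $3S\subseteq F+S$ for some $F$ with $|F|\le L^7$.

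If $j\cdot S\subseteq F_j+S$, then both $(2j)\cdot S$ and $(2j+1)\cdot S$ lie in
$$2\cdot F_j+3S\subseteq2\cdot F_j+F+S.$$
Starting from $F_1=\{0\}$, we get $p\cdot S\subseteq F_p+S$ with $|F_p|\le|F|^{\log_2p}$.

Thus $B+p\cdot B$ lies in a translate of $F_p+F+S$. By injectivity,
$$|B|^2=|B+p\cdot B|\le L^{9+7\log_2p}|B|.$$
Hence $|A|\le L^{17\log_2p}=(2\omega)^{1/\eta}$, as required. ∎

**Theorem 17** *Let $\circ$ be isotopic to an abelian group $G$ that is not elementary abelian, and let $p$ be the least prime factor of $q$. With $\eta$ as in Lemma 16 and $\varepsilon=\eta/44$, we have $T(n,\circ,\varepsilon)=O(n^{2-\eta/2})$.*

*Proof.* By Lemma 5, it suffices to bound a simple family $\mathcal H$ of $\varepsilon$-copies. Discard the variables that it does not use. Relabel the values in its three parts so that $\circ$ is addition in $G$.

The subgroup $pG$ is proper because $p$ divides $q$. The subgroup $\{g:pg=0\}$ is proper because $G$ is not elementary abelian. For distinct variables $X,X'$, the difference $X-X'$ lies in either given subgroup with probability at most $1/2+\varepsilon<0.6$.

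Draw $t=\lceil10\log n\rceil$ independent cases from the domain, so that each variable becomes a vector in $G^t$. Call the sample *good* if the vectors $a,a'$ of every two distinct variables satisfy
$$a-a'\notin(pG)^t\qquad\text{and}\qquad p(a-a')\ne0.$$
The sample fails to be good with probability at most $n^2(0.6)^t\le n^{-3}$.

A triple of $\mathcal H$ satisfies its equation in all $t$ cases with probability at least $(1-\varepsilon)^t\ge n^{-22\varepsilon}$. Since $|\mathcal H|\le n^3$, some good sample has at least $n^{-22\varepsilon}|\mathcal H|-1$ such triples.

Let $A$ be the set of vectors in this sample. Distinct variables give distinct vectors. If $a+pb=a'+pb'$ in $A$, goodness gives first $a=a'$ and then $b=b'$. Lemma 16 now yields $n^{-22\varepsilon}|\mathcal H|-1\le2n^{2-\eta}$. ∎

## 6 Construction of crowded domains

Each construction below has a separate set of variables for each position of a tuple. A construction of triples therefore also applies to isotopic squares. Successive domain sizes have bounded ratios, so padding with independent variables extends the bounds to all large $n$.

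Proposition 18 shows that the exponents in Theorems 13 and 14 are sharp, as is the exponent in Theorem 11 for groups.

**Proposition 18** *For every group $G$ and every $r\ge3$, there are $n$ pairwise independent uniform $G$-valued variables with $\Omega(n^{r/2})$ tuples satisfying $X_1\cdots X_r=1$. Any $r-1$ variables of such a tuple are independent. Moreover, $T(n,G,0)=\Omega(n^{3/2})$.*

*Proof.* Take independent uniform sources $S_{j,a}$ for $j\in\mathbb Z_r$ and $1\le a\le m$. The variables are the $rm^2$ quotients $S_{j,a}S_{j+1,b}^{-1}$. View them as the links of a graph on the sources.

The links of any forest are independent and uniform, as one sees by removing a leaf at a time. In particular, any two links are independent. Each of the $m^r$ cycles that visits the layers in order has product 1, and deleting one of its links leaves a forest. For the last claim, take $r=3$ and invert the variables in the third position. ∎

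Commutativity permits many more copies. The exponent $1.72$ below comes from the set-partition example of Kane and Tao [11].

**Proposition 19** *Let $G$ be abelian, and let $p$ be the least prime factor of $q$. Then*
$$T(n,G,0)=\Omega\big(n^{\max(1.72,\;2-1/\log_2p)}\big).$$
*If $G$ is elementary abelian, then $T(n,G,0)=\Omega(n^2)$.*

*Proof.* Take independent uniform elements $U,V,S_1,\dots,S_m$ of $G$. For $a,b,c\in\{0,\dots,p-1\}^m$, put
$$X_a=U+\sum_ia_iS_i,\qquad Y_b=V+\sum_ib_iS_i,\qquad Z_c=U+V+\sum_ic_iS_i.$$
Two variables with different letters are independent and uniform even given the $S_i$. For two with the same letter, their difference is a function of the $S_i$. It is uniform, since one of its coefficients is prime to $q$. Either variable is uniform given the $S_i$, so these two are also independent.

We have $X_a+Y_b=Z_c$ whenever $a+b=c$. This gives $(p(p+1)/2)^m\ge(p^m)^{2-1/\log_2p}$ copies among $3p^m$ variables. If $G$ is elementary abelian, then $a+b\equiv c\pmod p$ suffices, which gives $p^{2m}$ copies.

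Finally, let $m=3j$. Keep only 0–1 vectors, with $a$ and $b$ of weight $j$ and $c$ of weight $2j$. This leaves $(3j)!/(j!)^3=27^{j-o(j)}$ copies among $3\binom{3j}j\le3(27/4)^j$ variables, and $\log27/\log(27/4)>1.72$. ∎

Theorem 20 collects the bounds.

**Theorem 20** *There is an absolute constant $c>0$, and for each $q\ge2$ there is $\varepsilon_0>0$, such that the bounds in Table 1 hold for $T(n,\circ,\varepsilon)$, for every Latin square $\circ$ of order $q$ and every $0\le\varepsilon\le\varepsilon_0$.*

*Proof.* For small $\varepsilon$, every $\varepsilon$-copy has $dh\ge\frac12\log q$, so Proposition 4 gives the first upper bound. Theorems 17 and 11 give the others. There are finitely many squares of order $q$, so one $\varepsilon_0$ serves for all. The lower bounds are Propositions 19 and 18, together with disjoint independent copies for the last row. ∎

One consequence can be stated using only the score of the learning algorithm.

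**Corollary 21** *For each $q\ge2$ there is $\varepsilon_1>0$ with the following property. Pairwise independent domains of $q$-valued variables can contain $\Omega(n^2)$ triples with $dh\ge\log q-\varepsilon_1$ if and only if $q$ is a prime power. For other $q$, the number of such triples is $O(n^{2-c/\log p})$.*

*Proof.* The pairwise independent distributions on $Q^3$ form a compact set. On this set, $dh$ is continuous and equals $\log q$ only at the distributions $P_\circ$. For small $\varepsilon_1$, every triple in question is therefore an $\varepsilon_0$-copy of some Latin square. An elementary abelian group of order $q$ exists exactly when $q$ is a prime power. Now apply Theorem 20, noting that the exponent in Theorem 17 exceeds $3/2$. ∎

Some limit on the noise is necessary in these results. Proposition 22 shows that a weak enough version of any Latin square can occur quadratically often.

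**Proposition 22** *Let $P_0$ be the uniform distribution on $Q^3$. For every Latin square $\circ$, some pairwise independent domain has $\Omega(n^2)$ triples with distribution $(1-q^{-3})P_0+q^{-3}P_\circ$.*

*Proof.* Proposition 19 for $\mathbb Z_2$ gives pairwise independent uniform signs $\xi_a,\xi'_b,\xi''_c$ with $\Omega(n^2)$ triples of product 1. Independently, draw one triple $(u_0,v_0,w_0)$ from $P_\circ$. Given all of these, draw the variables independently with
$$P(X_a=u)=\frac1q\Big(1+\xi_a\big(1[u=u_0]-\tfrac1q\big)\Big).$$
Draw $Y_b$ in the same way from $\xi'_b,v_0$, and $Z_c$ from $\xi''_c,w_0$.

Averaging over the signs shows that every two variables are independent and uniform. For a triple whose signs have product 1, the probability of $(u,v,w)$ is
$$q^{-3}\Big(1+\mathbb E\big(1[u=u_0]-\tfrac1q\big)\big(1[v=v_0]-\tfrac1q\big)\big(1[w=w_0]-\tfrac1q\big)\Big).$$
The expectation equals $P_\circ(u,v,w)-q^{-3}$, which gives the stated distribution. ∎

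## 7 Conclusion

Taken one at a time, all Latin squares of a given order have the same colored I-map and the same entropy decrement. They differ in how often they can recur. In a pairwise independent domain, a nearly deterministic PI triple that recurs $n^{3/2+\Omega(1)}$ times must be close to an addition. To recur quadratically often, it must be close to coordinatewise addition modulo a prime. This gives a structural reason for the prominence of parity and modulus addition among PI models. It also parallels the characterization of affine spaces among designs by the size of their lines [5], while requiring only a positive density of noisy triples.

Three questions remain open. For Latin squares that are not isotopic to groups, we have only placed the exponent between $1$ and $3/2$. We do not know whether the factor $\Lambda(n)$ can be removed. Finally, Theorem 13 and Proposition 22 show that the exponent for a non-abelian group rises from $3/2$ to $2$ as noise is added, and we have not determined where this change occurs.
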